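\documentclass[a4paper,oneside]{article}
\usepackage{amssymb,amsmath,amsthm,bm}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\bint}[2]{\langle#1\rangle_{#2}}
\newcommand{\lam}{\lambda}
\newcommand{\we}{\widetilde}
\newcommand{\Th}{\mathcal T_h}
\newcommand{\W}{\mathcal W}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\begin{document}
\title{\Large\bf A uniform two-level algorithm for HDG methods on Delaunay meshes of bounded radius-edge ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study solvers for hybridizable discontinuous Galerkin (HDG) discretizations of diffusion problems on tetrahedral meshes that are not shape regular. The mesh is assumed to be Delaunay with bounded radius-edge ratio. It may be graded, and it may contain any number of arbitrarily flat slivers. For four standard HDG families of any fixed degree, with penalty at most $O(h_T^{-1})$, we give a two-level algorithm that converges uniformly on these meshes at linear cost per iteration. The main tool is a discrete Poincar\'e inequality across slivers. We also show that well-shaped faces are unlikely to be enough. For the lowest-order hybridized Raviart-Thomas method, a linear-time solver on all meshes with comparable edges and well-shaped faces would solve general integer systems with $m$ nonzeros, and with polynomially bounded entries and inverse, in time $m^{3/2}$ up to logarithms. On arbitrary tetrahedral meshes of a cube, the equations of that method are as hard as such general systems.
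\end{abstract}

\section{Introduction}

The HDG framework of Cockburn, Gopalakrishnan and Lazarov \cite{CGL} (2009) covers hybridized mixed methods and many discontinuous Galerkin methods for second order elliptic problems. Static condensation turns each of them into a symmetric positive definite (SPD) system for unknowns on the faces of the mesh. The weak Galerkin (WG) methods \cite{WY} lead to systems of the same kind.

Multigrid methods for these systems were analyzed by Gopalakrishnan and Tan \cite{GT} (2009) and by Cockburn et al.\ \cite{CDGT} (2014), on quasi-uniform meshes and under elliptic regularity. Li, Xie and Zhang \cite{LXZ} (2015) removed both restrictions for a two-level algorithm that combines Gauss-Seidel smoothing with a correction by conforming linear elements. Later work includes BPX and auxiliary space preconditioners \cite{LX,Fu}, homogeneous multigrid \cite{LRK}, and multigrid for related hybrid methods on polytopes \cite{BM}. These analyses all assume shape regularity.

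In three dimensions this remaining assumption is a real restriction. What Delaunay refinement guarantees is a bound on the ratio of the circumradius of each element to its shortest edge \cite{MTTW,Shewchuk}. Such a bound allows \emph{slivers}, whose four vertices lie close to a circle and whose volume is arbitrarily small. One can change the mesh to remove slivers \cite{Cheng}, or change the discretization on degenerate elements \cite{DLL,Quiriny}. Miller et al.\ \cite{MTTW} showed that a control volume scheme needs only the radius-edge bound. For conforming finite elements, the bounds for the graph preconditioners of Boman et al.\ \cite{BHV} depend on the worst aspect ratio, and Avron et al.\ \cite{ACST} treat bad elements separately, which is effective when there are few of them. We know of no uniform convergence result for an HDG solver in the presence of slivers.

We consider the problem
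\begin{equation}\label{eq:model}
-\dv(\bm a\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .
\end{equation}
Here $\Omega\subset\mathbb R^3$ is a bounded polyhedral domain whose boundary is locally a Lipschitz graph, and $\bm a$ is an SPD matrix field such that $\bm a$ and $\bm c:=\bm a^{-1}$ are bounded and measurable. We change neither the mesh nor the discretization. Our results are the following.
\begin{itemize}
\item On Delaunay meshes of bounded radius-edge ratio, a two-level algorithm converges uniformly (Theorem \ref{thm:main}), and one iteration has linear cost (Proposition \ref{pro:cost}). No condition is imposed on the number, flatness or arrangement of the slivers. As in \cite{LXZ}, we need neither quasi-uniformity nor elliptic regularity. The mesh size need not be small.
\item The proof rests on a discrete Poincar\'e inequality across slivers (Lemma \ref{lem:poincare}). A flat group of elements only forces the \emph{averages} on its two sides to agree. An inequality for polygons inscribed in a circle shows that these weak conditions together control all jumps.
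\item If flat elements need not be close to inscribed quadrilaterals, the same weak conditions can encode an arbitrary linear system. For the lowest-order method, removing the mesh assumption therefore leads to a problem as hard as general sparse linear systems (Theorem \ref{thm:hard}).
\end{itemize}
The algorithm differs from that of \cite{LXZ} in two ways. The smoother relaxes each group of adjacent slivers as one block. The linear elements live on a separate shape regular mesh, as in the auxiliary space method \cite{Xu96,GWX}, because on the given mesh they can lock along bands of slivers \cite{Quiriny}. Hardness results for structured linear systems were initiated by Kyng and Zhang \cite{KZ}; see \cite{DKPZ} for Laplacians of simplicial complexes and \cite{Aug} for Maxwell's equations.

Section \ref{sec:pre} fixes the notation and recalls the HDG methods. Section \ref{sec:two} presents the algorithm, states the main results and proves convergence. Section \ref{sec:appl} constructs the auxiliary solver and treats WG methods. Section \ref{sec:hard} proves the hardness theorem.

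\section{Preliminaries}\label{sec:pre}
\subsection{Notations}

Let $\Th$ be a conforming triangulation of $\overline\Omega$ by closed tetrahedra. For $T\in\Th$ we write $h_T$ for the diameter, $\ell_T$ for the length of the shortest edge, $B_T$ for the open circumball and $R_T$ for its radius. For a vertex $z$, let $h_z$ be the length of the longest edge at $z$. Let $\omega^1(z)$ be the set of elements containing $z$, and $\omega^{r+1}(z)$ the set of elements meeting a member of $\omega^r(z)$. The mean of a function $\lam$ over a face $F$ is $\lam_F$, and its mean over $\partial T$ is $m_T(\lam)$.

We use three consequences of the Lipschitz property of $\Omega$. Each $\omega^r(z)$ is connected through faces. Two points of $\overline\Omega$ are joined in $\overline\Omega$ by a path of length at most $C_\Omega$ times their distance. At a mesh edge on $\partial\Omega$, the exterior occupies a single wedge, whose angle is bounded below.

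In Sections \ref{sec:pre}--\ref{sec:appl}, the constants hidden in $\lesssim$, $\gtrsim$ and $\sim$ may depend on $\Omega$, on the bounds for $\bm a$ and $\bm c$, on the parameters $k,\alpha_0,\rho,\delta$ introduced below, and on the constants in Assumption \ref{as:aux}. They depend on nothing else.

\subsection{HDG framework}

Fix $k\geqslant0$. Let $M_h$ be the space of functions on the faces of $\Th$ that belong to $P_k$ on each face and vanish on $\partial\Omega$. Let $M(\partial T)$ be the space of facewise $P_k$ functions on $\partial T$, and $P_T^\partial$ the $L^2$ projection onto it. As in \cite{LXZ}, we consider four choices of the local spaces and of a constant penalty $\alpha_T$:
\begin{description}
\item[Type 1.] $V(T)=P_k(T)$, $\bm W(T)=[P_k(T)]^3+P_k(T)\bm x$, $\alpha_T=0$.
\item[Type 2.] $V(T)=P_{k-1}(T)$, $\bm W(T)=[P_k(T)]^3$, $\alpha_T=0$, with $k\geqslant1$.
\item[Type 3.] $V(T)=P_k(T)$, $\bm W(T)=[P_k(T)]^3$, $0<\alpha_T\leqslant\alpha_0h_T^{-1}$.
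\item[Type 4.] $V(T)=P_{k+1}(T)$, $\bm W(T)=[P_k(T)]^3$, $0<\alpha_T\leqslant\alpha_0h_T^{-1}$.
\end{description}
Types 1 and 2 are the hybridized Raviart-Thomas and Brezzi-Douglas-Marini methods. For $\lam\in M(\partial T)$, let $(u_\lam,\bm\sigma_\lam)\in V(T)\times\bm W(T)$ solve
\begin{align*}
(\bm c\bm\sigma_\lam,\bm\tau)_T+(u_\lam,\dv\bm\tau)_T&=\bint{\lam,\bm\tau\cdot\bm n}{\partial T}&&\forall\bm\tau\in\bm W(T),\\
-(v,\dv\bm\sigma_\lam)_T+\alpha_T\bint{P_T^\partial u_\lam-\lam,v}{\partial T}&=0&&\forall v\in V(T).
\end{align*}
Set $a_T(\lam,\mu):=(\bm c\bm\sigma_\lam,\bm\sigma_\mu)_T+\alpha_T\bint{P_T^\partial u_\lam-\lam,P_T^\partial u_\mu-\mu}{\partial T}$ and $a_h:=\sum_Ta_T$. The condensed HDG system for \eqref{eq:model} is \cite{CGL}
\begin{equation}\label{eq:sys}
a_h(\lam_h,\mu)=(f,u_\mu)_\Omega\qquad\forall\mu\in M_h .
\end{equation}
The local equations are the optimality conditions of a saddle point problem, and
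\begin{equation}\label{eq:minmax}
\begin{split}
a_T(\lam,\lam)=\min_{v\in V(T)}\max_{\bm\tau\in\bm W(T)}\Big\{&2\bint{\lam,\bm\tau\cdot\bm n}{\partial T}-2(v,\dv\bm\tau)_T\\
&-(\bm c\bm\tau,\bm\tau)_T+\alpha_T\norm{P_T^\partial v-\lam}_{\partial T}^2\Big\}.
\end{split}
\end{equation}
We also use the seminorm
\[
\tn{\lam}_T:=\sup\big\{\bint{\lam,\bm\tau\cdot\bm n}{\partial T}:\ \bm\tau\in[P_k(T)]^3,\ \dv\bm\tau=0,\ \norm{\bm\tau}_T=1\big\}.
\]

\begin{lem}\label{lem:local}
For every tetrahedron $T$, every $\lam\in M(\partial T)$ and every Lipschitz function $w$,
\begin{gather}
|T|^{-1}\Big|\int_{\partial T}\lam\bm n\Big|^2\leqslant\tn{\lam}_T^2\lesssim a_T(\lam,\lam),\label{eq:lower}\\
a_T(P_T^\partial w,P_T^\partial w)\leqslant(\bm a\nabla w,\nabla w)_T+C_k\alpha_Th_T^4\norm{\nabla w}_{L^\infty(T)}^2.\label{eq:upper}
\end{gather}
These constants do not depend on the shape of $T$. If $|T|\geqslant\delta h_T^3$, then also
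\begin{equation}\label{eq:thick}
a_T(\lam,\lam)\lesssim h_T^{-1}\norm{\lam-m_T(\lam)}_{\partial T}^2\lesssim\tn{\lam}_T^2 .
\end{equation}
\end{lem}
\begin{proof}
For \eqref{eq:lower}, take constant fields in the definition of $\tn\lam_T$ and divergence-free fields in \eqref{eq:minmax}.

For \eqref{eq:upper}, let $v$ in \eqref{eq:minmax} be the $L^2(T)$ projection of $w$ onto $V(T)$. Since $\dv\bm W(T)\subset V(T)$ and $\bm\tau\cdot\bm n\in M(\partial T)$, the first two terms equal $2(\nabla w,\bm\tau)_T$. The $L^\infty$ norm of the projection is affine invariant, so $\norm{v-w}_{L^\infty(T)}\leqslant Ch_T\norm{\nabla w}_{L^\infty(T)}$. This bounds the penalty term.

The first inequality in \eqref{eq:thick} follows from the choice $v=m_T(\lam)$ and the inverse trace inequality. For the second, every element of $M(\partial T)$ with mean zero is the normal trace of a divergence-free field in $[P_k(T)]^3$ \cite{BBF}. Apply this to $\lam-m_T(\lam)$ and scale by the Piola transformation.
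\end{proof}

\section{Two-level algorithm}\label{sec:two}
\subsection{Algorithm description}

Fix $\delta>0$. We call $T$ a \emph{sliver} if $|T|<\delta h_T^3$, and \emph{thick} otherwise. A \emph{cluster} is a maximal face-connected set of slivers. We partition the faces not on $\partial\Omega$ into \emph{blocks}: the faces of the elements of one cluster form one block, and each remaining face is a block by itself. This gives a splitting $M_h=M_1\oplus\dots\oplus M_L$.

Let $\we{\mathcal T}_h$ be a second conforming triangulation of $\overline\Omega$, and let $\we V_h\subset H_0^1(\Omega)$ be its space of continuous piecewise linear functions. The prolongation $I_h:\we V_h\to M_h$ is the facewise $L^2$ projection, and $I_h^t$ is its transpose. Let $\mathcal A_h:M_h\to M_h'$ and $\we{\mathcal A}_h:\we V_h\to\we V_h'$ represent $a_h$ and $(\bm a\nabla\cdot,\nabla\cdot)_\Omega$. Let $\we{\mathcal R}_h$ be an SPD approximation of $\we{\mathcal A}_h^{-1}$, and let $0<\gamma\leqslant1$.

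\begin{algorithm}\label{algo}
To solve $\mathcal A_h\lam=b_h$, repeat the following steps.
\begin{enumerate}
\item Perform one block Gauss-Seidel sweep over $M_1,\dots,M_L$.
\item Set $\lam:=\lam+\gamma I_h\we{\mathcal R}_hI_h^t(b_h-\mathcal A_h\lam)$.
\item Perform one block Gauss-Seidel sweep over $M_L,\dots,M_1$.
\end{enumerate}
\end{algorithm}
We write $I-\mathcal B_h\mathcal A_h$ for the error operator of one iteration, and $\norm{\cdot}_{\mathcal A_h}$ for the norm induced by $a_h$.

\subsection{Main results}

\begin{assumption}\label{as:mesh}
For every $T\in\Th$, the ball $B_T$ contains no vertex of $\Th$, and $R_T\leqslant\rho\,\ell_T$.
\end{assumption}
\begin{assumption}\label{as:aux}
The mesh $\we{\mathcal T}_h$ is shape regular, and $h_{\we T}\sim h_T$ whenever $\we T\in\we{\mathcal T}_h$ meets $T\in\Th$.
\end{assumption}
\begin{assumption}\label{as:solver}
The spectrum of $\we{\mathcal R}_h\we{\mathcal A}_h$ lies in $[\kappa^{-1},1]$, and
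\begin{equation}\label{eq:gamma}
\gamma\,a_h(I_hw,I_hw)\leqslant(\bm a\nabla w,\nabla w)_\Omega\qquad\forall w\in\we V_h .
\end{equation}
\end{assumption}

\begin{rem}
Only Assumption \ref{as:mesh} restricts the given problem. By \eqref{eq:upper}, condition \eqref{eq:gamma} holds with $\gamma=1$ for Types 1--2. By Lemma \ref{lem:transfer}, it holds with some $\gamma\gtrsim1$ for Types 3--4. Section \ref{sec:appl} constructs $\we{\mathcal T}_h$ and $\we{\mathcal R}_h$ with $\kappa\lesssim1$.
\end{rem}

\begin{thm}\label{thm:main}
There are $\delta_0>0$ and $J$, depending only on $\rho$ and $\Omega$, with the following property. Let $0<\delta\leqslant\delta_0$ and let Assumptions \ref{as:mesh}--\ref{as:solver} hold. Then every cluster has at most $J$ elements, and for the methods of Types 1--4,
\[
\norm{I-\mathcal B_h\mathcal A_h}_{\mathcal A_h}=1-\frac1K,\qquad K\lesssim\frac\kappa\gamma .
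\]
\end{thm}

The second theorem concerns meshes that violate Assumption \ref{as:mesh}. We write $|\cdot|$ for the Euclidean norm.

\begin{thm}\label{thm:hard}
Consider Type 1 with $k=0$, $\bm a=I$ and $\Omega=(0,1)^3$. Let $M$ be an invertible integer matrix with $m$ nonzeros, whose entries and $\norm{M^{-1}}_2$ are bounded in absolute value by $\Lambda\geqslant4$. Let $0<\eta\leqslant1/2$ and $n:=m\lceil\log_2\Lambda\rceil$. One can construct a number $\varepsilon=(\eta/(m\Lambda))^{O(1)}$, a conforming mesh with $N$ elements and rational coordinates of $O(\log(1/\varepsilon))$ bits, and linear maps $b\mapsto b_h\in M_h'$ and $\lam\mapsto x$, such that
\[
\norm{\lam-\mathcal A_h^{-1}b_h}_{\mathcal A_h}\leqslant\varepsilon\norm{\mathcal A_h^{-1}b_h}_{\mathcal A_h}
\quad\Longrightarrow\quad|Mx-b|\leqslant\eta|b| .
\]
The construction and the two maps take $O(N)$ arithmetic operations. Either of the following can be arranged.
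\begin{enumerate}
\item[(i)] $N=O(n^{3/2})$, all edges have comparable lengths, the angles of all faces are bounded below, and each vertex belongs to a bounded number of elements. These bounds are absolute.
\item[(ii)] $N=O(n\log n)$.
\end{enumerate}
\end{thm}

\begin{rem}
Suppose that a solver for the lowest-order system takes time $N^\theta$, $\theta\geqslant1$, up to factors polynomial in $\log N$, $\log(1/\varepsilon)$ and the bit length of the data. If it works on the meshes in (i), it solves $Mx=b$ in time $m^{3\theta/2}$ up to such factors. If it works on all meshes, the time is $m^\theta$. For matrices with boundedly many nonzeros per row, the best exponent known to us is $2$, attained by conjugate gradients in exact arithmetic and by \cite{Kelner} in bit complexity. Any $\theta<4/3$ in case (i), or $\theta<2$ in case (ii), would improve on it.
\end{rem}

\begin{rem}
The constants in Theorem \ref{thm:main} come from a compactness argument and are not explicit. They may depend on $k$. Theorem \ref{thm:hard} is a reduction rather than an unconditional lower bound, and we prove it only for $k=0$. Neither theorem covers non-Delaunay meshes of bounded radius-edge ratio.
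\end{rem}

\subsection{Convergence analysis}

Assumption \ref{as:mesh} is in force throughout this subsection. It gives $h_T\leqslant2\rho\ell_T$, and the sine of every angle of every face is at least $1/(2\rho)$.

\subsubsection{Spacing of the vertices}

The first lemma is essentially known \cite{MTTW,Cheng}. We include a proof that covers the boundary.

\begin{lem}\label{lem:spacing}
The following hold with constants depending only on $\rho$ and $\Omega$.
\begin{enumerate}
\item[(a)] $h_T\sim h_z$ for $T\in\omega^1(z)$.
\item[(b)] $|z-z'|\gtrsim h_z$ for distinct vertices, and $\#\omega^1(z)\lesssim1$. If $z\notin\partial\Omega$, some $T\in\omega^1(z)$ has $|T|\gtrsim h_T^3$.
\item[(c)] $\dist(z,T)\gtrsim h_T$ if the vertex $z$ does not belong to $T$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $x=\sum\beta_ip_i\in T$ in barycentric coordinates, and let $o_T$ be the circumcenter. Then
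\begin{equation}\label{eq:power}
2R_T\dist(x,\partial B_T)\geqslant R_T^2-|x-o_T|^2=\sum_{i<j}\beta_i\beta_j|p_i-p_j|^2 .
\end{equation}
Put $s:=1-\max\beta_i$, and let $p$ be a vertex with the largest coordinate. It follows that
\begin{equation}\label{eq:s}
\dist(x,\partial B_T)\gtrsim s\,h_T,\qquad|x-p|\leqslant s\,h_T .
\end{equation}

(a) Let $zy$ and $zy'$ be edges with $|zy|\leqslant|zy'|/2$, and let $T$ contain $zy'$. By \eqref{eq:power}, the point of $zy'$ at distance $|zy|$ from $z$ lies at depth at least $|zy|/(4\rho)$ in $B_T$. Since $y\notin B_T$, the two edges form an angle of at least $1/(4\rho)$. Partition the directions into boundedly many sets of angular diameter less than $1/(4\rho)$. Within one set, the lengths of the edges at $z$ vary by a factor of at most $2$. Within one element they vary by a factor of at most $2\rho$. As $\omega^1(z)$ is face-connected, all these lengths are comparable.

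(b) Let $x$ lie on the face of $T\in\omega^1(z)$ opposite to $z$. By \eqref{eq:s}, $|x-z|\gtrsim sh_T$ and $|x-z|\geqslant\ell_T-sh_T$. Hence $|x-z|\gtrsim h_z$. Every path in $\overline\Omega$ from $z$ to another vertex meets such a face, which proves the separation. A packing argument then bounds $\#\omega^1(z)$. For interior $z$, the elements of $\omega^1(z)$ cover a ball of radius $\gtrsim h_z$, so one of them has volume $\gtrsim h_z^3$.

(c) For $x\in T$ we have $|x-z|\gtrsim sh_T$, because $z\notin B_T$. Also $|x-z|\geqslant|z-p|-sh_T$, and $|z-p|\gtrsim h_T$ by (b).
\end{proof}

\subsubsection{Limits of meshes}

Take a sequence of meshes of $\Omega$ satisfying Assumption \ref{as:mesh} with the same $\rho$, and mark a vertex $z_n$ in the $n$th mesh. Translate and dilate so that $z_n=0$ and $h_{z_n}=1$. The dilated domains are uniformly Lipschitz. By Lemma \ref{lem:spacing} and a diagonal argument, we may pass to a subsequence and label the elements so that, for each $r$, the patch $\omega^r(z_n)$ has a fixed combinatorial structure and fixed boundary faces for large $n$, and its vertices, face normals and circumspheres converge.

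We call the resulting locally finite complex, which may be infinite, a \emph{limit mesh}. Its faces are nondegenerate and its vertices are separated as in Lemma \ref{lem:spacing}(b). Each element carries a limit circumsphere of radius at most $\rho\ell_T$. This sphere is \emph{empty}, that is, it has no vertex in its interior.

An element of the limit mesh is \emph{flat} if its volume is zero, and \emph{solid} otherwise. A flat element has four distinct coplanar vertices on a sphere, so it is a convex quadrilateral inscribed in a circle. Let $\nu$ be a unit normal of its plane. The two faces at one diagonal have limit outer normal $\nu$, and we call them \emph{upper}. The two faces at the other diagonal have limit outer normal $-\nu$, and we call them \emph{lower}. The dihedral angles tend to $\pi$ at the diagonals and to $0$ at the four sides.

A \emph{wall} $\W$ is a maximal face-connected set of flat elements. Adjacent elements share three vertices, so all elements of $\W$ are inscribed in one circle $\Gamma$, and we use the same $\nu$ for all of them. A face that belongs to exactly one element of $\W$ is \emph{exposed}. Beyond it lies a solid element or the exterior. The upper exposed faces form one \emph{sheet} of $\W$, and the lower exposed faces form the other.

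\begin{lem}\label{lem:wall}
Every wall is finite. Its two sheets are triangulations of the same convex polygon inscribed in $\Gamma$.
\end{lem}
\begin{proof}
Every edge in $\W$ has length at least $\rho^{-1}$ times the radius of $\Gamma$. By separation, $\W$ has finitely many vertices.

Let $D$ be the union of the quadrilaterals of $\W$. Call $x\in D$ generic if it lies on no edge of $\W$. An element whose quadrilateral contains $x$ has one upper and one lower face containing $x$. Joining the elements through these faces arranges them in \emph{stacks} over $x$. For large $n$, a stack lists elements in the order in which the line $x+\mathbb R\nu$ traverses them. Hence it is not cyclic, and it runs from a lower exposed face to an upper exposed face.

After crossing an upper exposed face, the line stays in one solid element, or outside the domain, for a length that is bounded below as $n\to\infty$. On the other hand, all its crossings with faces of $\W$ tend to $x$. So it crosses only one upper exposed face, and there is exactly one stack over $x$.

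Thus each sheet tiles $D$. Non-overlapping triangles inscribed in one circle meet edge to edge, and the interior of $D$ is connected. Therefore $D$ is an inscribed convex polygon, and both sheets triangulate it.
\end{proof}

\begin{lem}\label{lem:cluster}
There are $\delta_0$ and $J$, depending only on $\rho$ and $\Omega$, such that for $\delta\leqslant\delta_0$ every cluster has at most $J$ elements and every interior vertex belongs to a thick element.
\end{lem}
\begin{proof}
If the first assertion failed, then for each $n$ some mesh would contain a face-connected set of $n$ elements with $|T|<h_T^3/n$. Marking a vertex of this set would give a limit mesh with an infinite wall. The second assertion follows from Lemma \ref{lem:spacing}(b).
\end{proof}

The edges of a sheet are the \emph{sides} of its polygon and the \emph{diagonals} of its triangulation. The elements around an edge $e$ are cyclically ordered. If $e$ lies on the boundary, we count the exterior wedge as a solid element in this order. A \emph{run} at $e$ is a maximal sequence of consecutive flat elements.

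\begin{lem}\label{lem:fan}
Let $e$ be a diagonal of a sheet $U$ of a wall $\W$, shared by the faces $F_1,F_2\in U$. Then $F_1$ and $F_2$ are the end faces of one run at $e$. The remaining elements around $e$ fill the angle $\pi$ on the outer side of $U$.

Every other run at $e$ belongs to a wall $\W'$ whose plane is transversal to that of $\W$. Its two end faces lie in different sheets of $\W'$, and $e$ is a side of both sheets. In particular, no edge is a diagonal of two sheets.
\end{lem}
\begin{proof}
We may assume that $U$ is the upper sheet. The wall is face-connected and extends to both sides of the chord $e$. So the quadrilateral of some $T\in\W$ has an interior point on $e$. Choose a generic point $x\in F_1$ in this quadrilateral, so close to that point that it lies in every face of $\W$ which has $e$ as an edge and is on the same side of $e$ as $F_1$.

Follow the stack over $x$ downward from $F_1$. As long as its elements have $e$ as a side, the stack turns around $e$. It must reach $T$, which does not have $e$ as a side. The first element that does not have $e$ as a side is entered through a face with edge $e$, so it has $e$ as a diagonal. We have shown:
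\begin{quote}
$(*)$ if $e$ is a diagonal of a sheet, then the run that starts from a face of this sheet at $e$ contains an element with dihedral angle $\pi$ at $e$.
\end{quote}
The solid element beyond $F_1$ has a positive angle at $e$. Hence only one element around $e$ has angle $\pi$. After passing this element, the run climbs on the other side of $e$ and ends in an upper exposed face, which must be $F_2$. The remaining elements have total angle $\pi$, and the first and last of them are solid.

Every other run therefore consists of elements of angle $0$ and lies in a half-plane strictly above the plane of $\W$. Its end faces have opposite outer normals, so they lie in different sheets. By $(*)$, the edge $e$ is a diagonal of neither.
\end{proof}

In the situation of Lemma \ref{lem:fan} we say that both sheets of $\W'$ \emph{stand on} $U$. A family of sheets is \emph{closed} if it contains every sheet that stands on one of its members. The Delaunay property makes this relation local.

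\begin{lem}\label{lem:closed}
Every sheet belongs to a finite closed family.
\end{lem}
\begin{proof}
Let $U$ be a sheet with circle $\Gamma$. There is at most one empty sphere that contains $\Gamma$ and passes through a vertex strictly on the outer side of $U$. Indeed, of two distinct spheres through $\Gamma$, one encloses the part of the other on that side. We denote this sphere by $S(U)$ when it exists.

Suppose that the sheets of $\W'$ stand on $U$ at the diagonal $e=ac$. Let $S$ be the circumsphere of an element of the corresponding run, and let $abcd$ be the element of angle $\pi$ at $e$. The power of a point with respect to $S$, restricted to $\Gamma$, agrees with an affine function. This function vanishes at $a$ and $c$. It is nonnegative at $b$ and $d$, which lie on opposite sides of $ac$. Hence it vanishes on $\Gamma$, and $S=S(U)$.

The sphere $S$ also contains the circle of $\W'$, and it passes through the vertices $b$ and $d$ on opposite sides of the plane of $\W'$. Thus $S(U')=S$ for both sheets $U'$ of $\W'$. By induction, every wall reached from $U$ in one or more steps contains an element with circumsphere $S$. The edges of such elements have length at least $\rho^{-1}$ times the radius of $S$. By separation, there are finitely many of these elements.
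\end{proof}

\subsubsection{A Poincar\'e inequality across slivers}

Let $U$ be a triangulation of a convex polygon inscribed in a circle, with all vertices on the circle. A diagonal $d$ cuts the polygon into parts $D_1,D_2$ of areas $A_1,A_2$. For a side $s$ of the polygon, put
\[
\theta_{s,d}:=\frac{A_2}{A_1+A_2}\ \text{ if }s\subset D_1,\qquad
\theta_{s,d}:=\frac{A_1}{A_1+A_2}\ \text{ if }s\subset D_2 .
\]

\begin{lem}\label{lem:polygon}
Let $\phi$ be piecewise constant on $U$ with mean zero. Write $\phi_s$ for its value at the side $s$ and $[\phi]_d$ for its jump across $d$. Then
\begin{equation}\label{eq:polygon}
|\phi_s|\leqslant\sum_d\theta_{s,d}\,|[\phi]_d|,\qquad\qquad
\sum_s\theta_{s,d}\,|s|^2\leqslant|d|^2 .
\end{equation}
\end{lem}
\begin{proof}
The dual graph of $U$ is a tree, so $\phi=\sum_d\pm[\phi]_d\big(1_{D_1}-A_1/(A_1+A_2)\big)$. This gives the first inequality.

A triangle with area $A$, edge lengths $p,q,r$ and angle $\beta$ opposite to $p$ satisfies $q^2+r^2-p^2=4A\cot\beta$. Apply this to each triangle of $D_1$, with $p$ the edge that leads toward $d$. For the triangle adjacent to $d$, the angle is the inscribed angle $\beta_1$ at which $d$ is seen from the arc of $D_1$. The other triangles are spanned by subarcs, so their angles are larger. Summing, we get
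\[
\sum_{s\subset D_1}|s|^2-|d|^2\leqslant4A_1\cot\beta_1 .
\]
The inscribed angle on the other side is $\pi-\beta_1$, so
\[
\sum_{s\subset D_2}|s|^2-|d|^2\leqslant-4A_2\cot\beta_1 .
\]
Multiply these inequalities by $A_2$ and $A_1$, respectively, and add.
\end{proof}

Let $\mathcal D$ be the set of diagonals of a finite family of sheets. By Lemma \ref{lem:fan}, each $d\in\mathcal D$ determines its sheet. Define a nonnegative matrix $\Theta$, indexed by $\mathcal D$, by
\[
\Theta_{e,d}:=\begin{cases}\theta_{e,d}\,|e|^2/|d|^2&\text{if $e$ is a side of the sheet of $d$},\\0&\text{otherwise}.\end{cases}
\]

\begin{lem}\label{lem:radius}
The spectral radius of $\Theta$ is less than $1$.
\end{lem}
\begin{proof}
By \eqref{eq:polygon}, the column sums are at most $1$. If the spectral radius were $1$, the Perron-Frobenius theorem would give a nonzero $y\geqslant0$ with $\Theta y=y$. Let $d$ be a shortest diagonal with $y_d>0$. A side $s$ on a shorter arc cut off by $d$ satisfies $|s|<|d|$ and $\theta_{s,d}>0$. If $s\in\mathcal D$, then $y_s\geqslant\Theta_{s,d}y_d>0$, contrary to the choice of $d$. If $s\notin\mathcal D$, the sum of column $d$ is less than $1$, contrary to $\sum_e(\Theta y)_e=\sum_ey_e$.
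\end{proof}

We return to the mesh $\Th$. A face is \emph{good} if it belongs to a thick element or lies on $\partial\Omega$.

\begin{lem}\label{lem:poincare}
For every $r$ there are $R$ and $C$, depending only on $r,\rho,\delta,k$ and $\Omega$, such that
\[
h_z|\lam_F-\lam_{F'}|^2\leqslant C\sum_{T\in\omega^R(z)}\tn{\lam}_T^2
\]
for all $\lam\in M_h$, all vertices $z$, and all good faces $F,F'$ of elements of $\omega^r(z)$.
\end{lem}
\begin{proof}
Suppose not. Then for each $n$ there is a counterexample with $R=C=n$. Both sides scale in the same way under dilation, so we may pass to a limit mesh, with fixed labels for $F$ and $F'$. Each of these two faces belongs to a solid element or lies on the boundary.

We suppress the index $n$ on $\lam$ and put $E^2:=\sum_{T\in\omega^n(z_n)}\tn\lam_T^2$. Below, $C$ may depend on the limit mesh and on the finitely many elements under discussion, but not on $n$. It suffices to prove $|\lam_F-\lam_{F'}|\leqslant CE$ for large $n$.

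\emph{Step 1: solid elements and walls.} A solid element is uniformly shape regular along the sequence. By \eqref{eq:thick}, its face means differ by at most $CE$. The same holds for an exterior wedge, since $\lam=0$ on the boundary.

Regard the face means on a sheet $U$ as a piecewise constant function on the limit polygon. Let $m_U$ be its mean and $[\lam]_d$ its jumps. For a wall $\W$ with sheets $U,U'$, sum $\nu\cdot\int_{\partial T}\lam\bm n$ over $T\in\W$. The faces that are not exposed cancel, and \eqref{eq:lower} gives
\[
\Big|\sum_{G\in U\cup U'}w_G^n\lam_G\Big|\leqslant CE,\qquad w_G^n:=\int_G\bm n\cdot\nu .
\]
The weights $w_G^n$ have sum zero. They tend to the areas of the faces on one sheet, and to the negatives of the areas on the other. Subtracting $m_{U'}$ from every $\lam_G$, we obtain for large $n$
\begin{equation}\label{eq:means}
|m_U-m_{U'}|\leqslant CE+o(1)\sum_{d\text{ diagonal of }U\text{ or }U'}|[\lam]_d| .
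\end{equation}

\emph{Step 2: jumps across diagonals.} Take a finite closed family of sheets, with diagonals $\mathcal D$. Put $y_d:=|d|^2|[\lam]_d|$, using the limit lengths. For $e\in\mathcal D$, go from $F_1$ to $F_2$ around the outer side of $e$, as in Lemma \ref{lem:fan}. Crossing a solid element changes the face mean by at most $CE$. Crossing a run with end faces $G\in U$ and $G'\in U'$ changes it by at most
\[
|\lam_G-m_U|+|m_U-m_{U'}|+|\lam_{G'}-m_{U'}| .
\]
Both $U$ and $U'$ belong to the family and have $e$ as a side. A sheet has only one face at each of its sides, so it occurs at most once on the way. Hence \eqref{eq:polygon} and \eqref{eq:means} give
\[
y_e\leqslant(\Theta y)_e+CE+o(1)\max_{d\in\mathcal D}y_d\qquad\forall e\in\mathcal D .
\]
By Lemma \ref{lem:radius}, $(I-\Theta)^{-1}$ exists and is nonnegative. Therefore $\max_dy_d\leqslant CE$ for large $n$.

\emph{Step 3: conclusion.} By Lemma \ref{lem:closed}, Step 2 applies to every sheet. Together with \eqref{eq:means}, it shows that the means on all exposed faces of any given wall differ by at most $CE$. The patch $\omega^r(z_n)$ is face-connected, so $F$ and $F'$ are joined through finitely many solid elements and walls. Thus $|\lam_F-\lam_{F'}|\leqslant CE$, which is the desired contradiction.
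\end{proof}

\subsubsection{Proof of Theorem \ref{thm:main}}

From now on $\delta\leqslant\delta_0$ and Assumption \ref{as:aux} holds. By that assumption and Lemma \ref{lem:spacing}, each element of either mesh meets boundedly many elements of the other.

\begin{lem}\label{lem:transfer}
For all $w\in\we V_h$ we have $\norm{I_hw}_{\mathcal A_h}\lesssim\norm{\nabla w}_\Omega$. For each $\lam\in M_h$ there is $w\in\we V_h$ with
\begin{equation}\label{eq:approx}
\norm{\nabla w}_\Omega^2+\sum_{T\text{ thick}}h_T^{-1}\norm{\lam-w}_{\partial T}^2\lesssim\norm{\lam}_{\mathcal A_h}^2 .
\end{equation}
\end{lem}
\begin{proof}
The first claim follows from \eqref{eq:upper}, since $\alpha_Th_T\leqslant\alpha_0$ and
\[
h_T^3\norm{\nabla w}^2_{L^\infty(T)}\lesssim\sum_{\we T\cap T\ne\emptyset}\norm{\nabla w}_{\we T}^2 .
\]

For the second, we assign a good face $F(y)$ to each node $y$ of $\we{\mathcal T}_h$. If $y\in\partial\Omega$, take a boundary face containing $y$. Otherwise take an element of $\Th$ containing $y$, one of its vertices, and a good face at that vertex. Such a face exists by Lemma \ref{lem:cluster}. Define $w\in\we V_h$ by $w(y):=\lam_{F(y)}$.

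Fix $\we T\in\we{\mathcal T}_h$ and a vertex $z$ of an element meeting it. The elements meeting $\we T$ are boundedly many and have a connected union. Hence they, and the faces assigned to the nodes of $\we T$, lie in $\omega^r(z)$ with $r\lesssim1$. Lemma \ref{lem:poincare} gives
\[
\norm{\nabla w}_{\we T}^2+h_z\norm{w-\lam_F}_{L^\infty(\we T)}^2\lesssim\sum_{T\in\omega^R(z)}\tn\lam_T^2
\]
for every good face $F$ in $\omega^r(z)$. These patches have bounded overlap. Sum over $\we T$, and use \eqref{eq:thick} to bound $\lam-\lam_F$ on the faces of thick elements. With \eqref{eq:lower}, this proves \eqref{eq:approx}.
\end{proof}

\begin{lem}\label{lem:split}
Every $\lam\in M_h$ can be written as $\lam=I_hw+\sum_{i=1}^L\mu_i$, with $w\in\we V_h$, $\mu_i\in M_i$ and
\[
\norm{\nabla w}_\Omega^2+\sum_i\norm{\mu_i}_{\mathcal A_h}^2\lesssim\norm\lam_{\mathcal A_h}^2 .
\]
\end{lem}
\begin{proof}
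Take $w$ from \eqref{eq:approx} and split $\mu:=\lam-I_hw$ by blocks. On the boundary of a sliver, one $\mu_i$ equals $\mu$ and the others vanish. On thick elements we use \eqref{eq:thick}. Therefore
\[
\sum_i\norm{\mu_i}_{\mathcal A_h}^2\lesssim\sum_{T\text{ sliver}}a_T(\mu,\mu)+\sum_{T\text{ thick}}h_T^{-1}\norm\mu_{\partial T}^2 .
\]
The first sum is at most $\norm{\lam-I_hw}_{\mathcal A_h}^2$, and $\norm\mu_{\partial T}\leqslant\norm{\lam-w}_{\partial T}$. Both sums are bounded by Lemma \ref{lem:transfer}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The bound on the clusters is Lemma \ref{lem:cluster}. The rest is the usual subspace correction argument \cite{Xu92}.

Let $P_i$ be the $a_h$-orthogonal projection onto $M_i$, and put $P_0:=\gamma I_h\we{\mathcal R}_hI_h^t\mathcal A_h$. By Assumption \ref{as:solver}, $0\leqslant P_0\leqslant I$ with respect to $a_h$. So $I-\mathcal B_h\mathcal A_h$ is self-adjoint and positive semidefinite. Lemma \ref{lem:split} and the Cauchy-Schwarz inequality yield
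\begin{equation}\label{eq:additive}
\norm\lam_{\mathcal A_h}^2\lesssim\frac\kappa\gamma\sum_{i=0}^La_h(P_i\lam,\lam).
\end{equation}

Set $\xi_0:=\lam$, $\zeta_i:=P_i\xi_{i-1}$ and $\xi_i:=\xi_{i-1}-\zeta_i$ for $1\leqslant i\leqslant L$. Then
\[
a_h(\mathcal B_h\mathcal A_h\lam,\lam)=\sum_{i=1}^L\norm{\zeta_i}_{\mathcal A_h}^2+a_h(P_0\xi_L,\xi_L).
\]
For $i\geqslant1$ we have $P_i\lam=\zeta_i+\sum_{j<i}P_i\zeta_j$. Here $P_i\zeta_j=0$ unless the two blocks contain faces of a common element, and each block has boundedly many such neighbors. Moreover $\lam=\xi_L+\sum_j\zeta_j$, and $\norm{\sum_j\zeta_j}^2_{\mathcal A_h}\leqslant4\sum_j\norm{\zeta_j}_{\mathcal A_h}^2$. Hence the sum in \eqref{eq:additive} is $\lesssim a_h(\mathcal B_h\mathcal A_h\lam,\lam)$. The smallest eigenvalue of $\mathcal B_h\mathcal A_h$ is therefore $\gtrsim\gamma/\kappa$.
\end{proof}

\section{Applications}\label{sec:appl}
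\subsection{An algorithm of linear cost}

\begin{pro}\label{pro:cost}
Let Assumption \ref{as:mesh} hold and let $\delta=\delta_0$. Then $\we{\mathcal T}_h$, $\we{\mathcal R}_h$ and $\gamma$ can be chosen so that $K\lesssim1$ in Theorem \ref{thm:main} and one iteration of Algorithm \ref{algo} takes $O(\#\Th)$ arithmetic operations.
\end{pro}
\begin{proof}
The function $H(x):=\min_z(h_z+|x-z|)$ is $1$-Lipschitz. By Lemma \ref{lem:spacing}(a) and (c), $H\sim h_T$ on each $T\in\Th$.

Fix an initial triangulation of $\Omega$ that satisfies the matching condition for bisection in \cite{Stevenson}. As long as some element $\we T$ has $h_{\we T}>\min_{\we T}H$, bisect it and restore conformity. The resulting meshes are uniformly shape regular. By \cite[Section 5]{Stevenson}, each element $\we T'$ created in such a step satisfies $h_{\we T'}\gtrsim h_{\we T}$ and $\dist(\we T',\we T)\lesssim h_{\we T'}$. Hence $H\lesssim h_{\we T'}$ on $\we T'$. This bound also holds on the initial elements. The process therefore stops, Assumption \ref{as:aux} holds, and
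\[
\#\we{\mathcal T}_h\sim\int_\Omega H^{-3}\lesssim\#\Th .
\]

On such bisection meshes, the local BPX preconditioner of \cite{CNX} for the Laplacian has a uniformly bounded condition number and linear cost. A fixed multiple of it serves as $\we{\mathcal R}_h$, with $\kappa\lesssim1$. Lemma \ref{lem:transfer} provides $\gamma\gtrsim1$. Finally, the matrix of $I_h$ has boundedly many nonzeros per row, and the blocks have bounded size.
\end{proof}

\subsection{Application to weak Galerkin methods}

For $v\in V(T)$ and $\lam\in M(\partial T)$, the weak gradient $\bm g\in\bm W(T)$ is defined by $(\bm g,\bm\tau)_T=\bint{\lam,\bm\tau\cdot\bm n}{\partial T}-(v,\dv\bm\tau)_T$ for all $\bm\tau\in\bm W(T)$. The condensed WG energy on $T$ is
\[
\min_{v\in V(T)}\big\{(\bm a\bm g,\bm g)_T+\alpha_T\norm{P_T^\partial v-\lam}_{\partial T}^2\big\}.
\]
In \eqref{eq:minmax}, the term $(\bm a\bm g,\bm g)_T$ is replaced by $\max_{\bm\tau}\{2(\bm g,\bm\tau)_T-(\bm c\bm\tau,\bm\tau)_T\}$. Both terms are equivalent to $\norm{\bm g}_T^2$, whatever the shape of $T$. Lemma \ref{lem:local} thus holds for the WG energy up to constant factors. Theorem \ref{thm:main} and Proposition \ref{pro:cost} follow, with the same proofs, for the WG methods built on the spaces and penalties of Types 1--4.

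\section{General tetrahedral meshes}\label{sec:hard}

We now prove Theorem \ref{thm:hard}. For Type 1 with $k=0$ and $\bm a=I$,
\[
a_h(\lam,\lam)=\sum_T|T|\,|G_T\lam|^2,\qquad G_T\lam:=\frac1{|T|}\int_{\partial T}\lam\bm n .
\]
The vector $G_T\lam$ is the gradient of the affine function that takes the values $\lam_F$ at the centroids of the faces. In this section, $P$ stands for any quantity bounded by a fixed power of $m\Lambda$ and independent of $\varepsilon$.

\subsection{From linear systems to networks}

We start with a normal form similar to those in \cite{KZ,DKPZ}. Introduce unknowns for the multiples $2^ix_j$ with $2^i\leqslant\Lambda$, and for the partial sums of each row in binary expansion. Then $Mx=b$ becomes $O(n)$ equations of the form $y_a+y_{a'}-y_c=g$. Here $g$ is $0$ or an entry of $b$, and one symbol $y_0$ stands for the constant $0$. Substituting $y_a=z_a-z_0$ gives equations
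\begin{equation}\label{eq:gate}
z_a+z_{a'}-z_c-z_0=g .
\end{equation}
They have a solution with entries at most $P|b|$. Conversely, if all residuals are at most $t$, the vector $x$ read off from the differences $z_a-z_0$ satisfies $|Mx-b|\leqslant Pt$. After adding trivial equations, the number of occurrences of unknowns is $q^2=O(n)$, where $q\geqslant4$ is a power of two.

Consider a rectangular array of cubes, called \emph{sites} and indexed by integer triples. A \emph{layer} has a fixed third index. A \emph{link} joins two sites with a common face. We represent each unknown by a \emph{wire}, which is a set of sites connected by links. Different wires are disjoint and are not linked. We represent each equation \eqref{eq:gate} by a \emph{gate}, which consists of four sites $v$, $v+e_1$, $v+e_2$, $v+e_1+e_2$ with no link among them. The first two lie on the wires of $z_a$ and $z_{a'}$, and the last two on those of $z_c$ and $z_0$. Different gates are disjoint.

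Each occurrence of an unknown gets a \emph{terminal} site in the top layer. Up to translation, the four terminals of an equation are $(0,0),(0,2),(0,4),(0,6)$. The paths
\[
(0,0)\to(1,0)\to(1,2),\qquad(0,4)\to(0,3),\qquad(0,6)\to(1,6)\to(1,3)
\]
complete its gate, with $v=(0,2)$. It remains to connect the terminals of each unknown in the lower layers.

\medskip\noindent\emph{Network for (i).} This is a standard three-dimensional layout, cf.\ \cite{Rosenberg}. Put the terminals at $(2i,2j)$, $0\leqslant i,j<q$, and extend each downward as a vertical shaft. Order the terminals of each unknown in a chain. Color the consecutive pairs $(2i,2j)\to(2i',2j')$ so that pairs of the same color have different $j$ and different $i'$. Greedy coloring needs at most $2q$ colors. Join a pair of color $c$ by the paths
\begin{align*}
&(2i,2j)\to(2i,2j+1)\to(2i'+1,2j+1)&&\text{in layer }2c,\\
&(2i'+1,2j+1)\to(2i'+1,2j')\to(2i',2j')&&\text{in layer }2c+1,
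\end{align*}
and the vertical link between them. Apart from their ends, these connections avoid the shafts and one another. The network fits in a cube of $O(q^3)$ sites.

\medskip\noindent\emph{Network for (ii).} Put the terminals at $(0,2j)$, $0\leqslant j<q^2$. In the bottom layer, start one strand at each of these positions. Sort the strands by unknown, and join consecutive strands of the same unknown. We must then permute the strands as they rise. By the Bene\v s network \cite{Waksman}, a permutation of $q^2$ objects is a product of $O(\log q)$ stages, computable in $O(q^2\log q)$ operations. Each stage exchanges some disjoint pairs $j<j'$ with a common difference $j'-j$.

To realize a stage we allow special layers, called \emph{faults}. In a fault with even shift $s$, the sites with first index $2$ are removed. The sites with first index greater than $2$ are sheared, so that their top faces move by $s$ sites in the direction $e_2$. Those that would leave the array are removed. The holes are a box and two triangular prisms, which we call \emph{fillers}. A fault and its two adjacent layers carry only vertical links. A stage consists of the following steps, carried out for all exchanged pairs at once while the other strands rise vertically:
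\begin{enumerate}
\item move $(0,2j)\to(4,2j)\to(4,2j+1)$;
\item pass a fault with shift $2(j'-j)$;
\item move $(0,2j')\to(4,2j')$ and $(4,2j'+1)\to(0,2j'+1)$;
\item pass a fault with shift $-2(j'-j)$;
\item move $(4,2j)\to(0,2j)$ and $(0,2j'+1)\to(0,2j')$.
\end{enumerate}
This network uses $O(q^2\log q)$ sites.

\medskip
In both cases we pad the array with unused sites on all sides. It then consists of fillers and \emph{lattice boxes}. The latter are the slabs between faults, and the straight and the sheared part of each fault. No wire touches a filler or the outer boundary. Every row of a lattice box in the direction $e_1$ reaches the outer boundary. Two sites that meet across an interface of lattice boxes are either linked or both unused.

\subsection{From networks to meshes}

We describe the mesh in a straight lattice box, and use its affine image in a sheared one. Give the sites side length $2$ and even corner coordinates. Split each site into eight unit \emph{cells}.

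A unit square between cells, or on the boundary of the lattice box, is \emph{plain} if it lies between linked sites or on that boundary. We pair all other squares into \emph{dominoes}. A domino lies in one face or one midplane of a site. If its normal is $e_i$, its long direction is $e_{i+1}$, with indices modulo $3$.

There is one exception. In a gate, the two faces with normal $e_2$ that separate $v,v+e_1$ from the other two sites carry four parallel dominoes. We replace the middle two by two dominoes with long direction $e_1$, and call these \emph{turned}.

The \emph{rung} of a domino is the common edge of its two squares. No edge is the rung of two dominoes. Indeed, the three ordinary kinds have rungs in different directions. Among the rungs parallel to $e_3$, the ordinary ones have an odd second coordinate and the turned ones have an even one.

Subdivide all unit edges at their midpoints. Triangulate each plain square by joining its center to its eight half-edges. Triangulate each domino by joining the midpoint $p$ of its rung to the twelve half-edges of its rim. Triangulate each cell by coning its boundary from its center.

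Next we open each domino $\Delta$, with unit normal $\nu$, into a thin \emph{lens} $L_\Delta$. Replace $p$ by $p^+:=p+\varepsilon\nu$ in the two cells on the positive side, and by $p^-:=p-\varepsilon\nu$ in the two cells on the negative side. Any other domino that contains the rung of $\Delta$ is perpendicular to $\Delta$. It uses the copy of $p$ on its own side, and this copy remains in its plane. Hence the rim $r_1,\dots,r_{12}$ of every domino stays planar and moves by at most $\varepsilon$.

In coordinates where $\Delta=[-1,1]\times[-\frac12,\frac12]$, let $o:=(\frac12,\frac18)$. For small $\varepsilon$, this point has a distance bounded below from every line $pr_i$. The lens consists of the $24$ tetrahedra
\[
[p^\pm,o,r_i,r_{i+1}],\qquad i\in\mathbb Z/12\mathbb Z .
\]

For $\varepsilon$ below an absolute constant, every triangle not on the boundary of the lattice box belongs to exactly two tetrahedra, and these lie on opposite sides of it. For triangles inside cells or in plain squares, this follows by continuity from $\varepsilon=0$. For triangles inside a lens, it holds because the rim is star-shaped with respect to $o$. For $[p^\pm,r_i,r_{i+1}]$, it holds because $o$ and $p$ lie on the same side of the line $r_ir_{i+1}$. The remaining triangles tile the boundary of the lattice box once. These properties characterize a conforming triangulation of a convex polytope \cite[Section 4.5]{DRS}.

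The tetrahedra in the cells are shape regular. Those in the lenses have volume comparable to $\varepsilon$, and their faces project to uniformly nondegenerate triangles in the plane of the domino.

A face of a filler is either already triangulated by a lattice box or is a convex polygon with subdivided sides. Cone each such polygon from an interior point, and then cone the filler from an interior point. The number $N$ of tetrahedra is proportional to the number of sites. In case (i) there are no faults, and the stated bounds on edges, angles and valence follow from the construction.

Finally, we map the array affinely onto the unit cube. This map, the shears and their inverses have norm at most $P$. If vector fields are transformed like gradients, all energies below change by factors between $1/P$ and $P$. We may therefore compute in the coordinates of the unit cells.

\subsection{Proof of Theorem \ref{thm:hard}}

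Let $\chi(i)=1,-1,-1,1$ for $i\equiv0,1,2,3\pmod4$. Give the cell $Q$ with lowest corner $(i_1,i_2,i_3)$ the sign $\chi_Q:=\chi(i_1)\chi(i_2)\chi(i_3)$. Adjacent cells have opposite signs inside a site, and equal signs across a face of a site. This remains true at faults, because the shifts are even.

For cell values $u_Q$ and a domino $\Delta$, let $[u]_\Delta$ be the sum of the two values on its positive side minus the sum of the two on its negative side. Suppose that $u_Q=\chi_Qt_v$ for all cells $Q$ of each site $v$. Then $[u]_\Delta=0$ for every ordinary domino. For a turned domino, oriented by $\nu=-e_2$,
\begin{equation}\label{eq:turned}
[u]_\Delta=\chi_\Delta\,(t_v+t_{v+e_1}-t_{v+e_2}-t_{v+e_1+e_2}),
\end{equation}
where $\chi_\Delta$ is the common sign of its four cells.

Put $g_\Delta:=\chi_\Delta g$ for the turned dominoes of the equation \eqref{eq:gate}, and $g_\Delta:=0$ for ordinary dominoes. Let $\Phi_T:=g_\Delta\nu/|L_\Delta|$ for $T\subset L_\Delta$, and $\Phi_T:=0$ outside the lenses. Define
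\[
b_h(\mu):=\sum_T|T|\,\Phi_T\cdot G_T\mu,\qquad\mathcal J(\lam):=\sum_T|T|\,|G_T\lam-\Phi_T|^2 .
\]
Then $\lam_h:=\mathcal A_h^{-1}b_h$ minimizes $\mathcal J$, and
\begin{equation}\label{eq:size}
\norm{\lam_h}_{\mathcal A_h}^2\leqslant\sum_T|T|\,|\Phi_T|^2\leqslant P|b|^2/\varepsilon .
\end{equation}
For every $\lam$ and every lens,
\begin{equation}\label{eq:lens}
\sum_{T\subset L_\Delta}|T|\,(G_T\lam-\Phi_T)\cdot\nu=\int_{\partial L_\Delta}\lam\,\bm n\cdot\nu-g_\Delta .
\end{equation}
Each of the four cells at $\Delta$ meets $\partial L_\Delta$ in a surface of projected area $1+O(\varepsilon)$.

\begin{lem}\label{lem:complete}
$\mathcal J(\lam_h)\leqslant P\varepsilon|b|^2$.
\end{lem}
\begin{proof}
Take a solution of \eqref{eq:gate} with entries at most $P|b|$. Let $t_v$ be the value of the wire through $v$, with $t_v=0$ on unused sites, and put $u_Q:=\chi_Qt_v$. Define $\lam:=u_Q$ on all faces of the tetrahedra in $Q$, and $\lam:=0$ on the fillers. These values agree on plain squares and vanish on $\partial\Omega$. So only the lenses contribute to $\mathcal J(\lam)$. Since $[u]_\Delta=g_\Delta$, the right side of \eqref{eq:lens} is at most $P\varepsilon|b|$ in absolute value.

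It remains to choose $\lam$ on the interior faces of each lens. Take a rooted spanning tree of its $24$ tetrahedra, and set $\lam=0$ on the interior faces outside the tree. Proceeding from the leaves, choose the value on the face toward the root so that $(G_T\lam-\Phi_T)\cdot\nu=0$. The projected areas are bounded below, so all values are at most $P|b|$. At the root, \eqref{eq:lens} gives $|(G_T\lam-\Phi_T)\cdot\nu|\leqslant P|b|$.

On each face $F$ of the lens, the part of $|F|\bm n$ orthogonal to $\nu$ is $O(\varepsilon)$. Hence the part of $G_T\lam$ orthogonal to $\nu$ is at most $P|b|$ as well. Each lens has volume $O(\varepsilon)$, and the claim follows.
\end{proof}

Given any $\lam\in M_h$, let $u_Q$ be its value on one fixed face in the cell $Q$. Let $t_v:=\chi_Qu_Q$ for one fixed cell $Q$ of the site $v$. Read each unknown of \eqref{eq:gate} from one fixed site of its wire. This defines the linear map $\lam\mapsto x$.

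\begin{lem}\label{lem:sound}
$|Mx-b|\leqslant P\big(\mathcal J(\lam)^{1/2}+\varepsilon|b|\big)$.
\end{lem}
\begin{proof}
Call a quantity \emph{small} if it is bounded by an expression of the form on the right side. The tetrahedra of a cell are shape regular and face-connected. So all face values in $Q$ are within $P\mathcal J(\lam)^{1/2}$ of $u_Q$. In particular, the jumps of $u$ across plain squares are small, and $u_Q$ is small if $Q$ has a side on $\partial\Omega$.

In a tetrahedron of a lens, the centroids of the faces differ by $O(\varepsilon)$ in the direction $\nu$. Its face values therefore differ by at most $P((\mathcal J(\lam)/\varepsilon)^{1/2}+|b|)$. Following a row of cells to $\partial\Omega$ gives a bound of the same form for $\max|u_Q|$. Thus $\varepsilon\max|u_Q|$ is small. By \eqref{eq:lens} and the Cauchy-Schwarz inequality, $[u]_\Delta-g_\Delta$ is small for every domino.

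Call the sum of $u$ over two cells of one site, adjacent in the direction $e_i$, an \emph{$i$-sum}. Squares with normal $e_1$ are either plain or paired along $e_2$. So the $2$-sums change by small amounts along the rows in the direction $e_1$. These rows reach $\partial\Omega$, and hence all $2$-sums are small.

Two $3$-sums that face each other across the midplane of a site with normal $e_2$ have a small difference. Their total is a sum of two $2$-sums. Hence all $3$-sums are small. The midplane with normal $e_3$ shows in the same way that all $1$-sums are small. Therefore $u_Q-\chi_Qt_v$ is small for every cell $Q$ of every site $v$.

The plain squares now show that $t_v$ varies by a small amount along each wire. By \eqref{eq:turned}, the residuals of \eqref{eq:gate} are small, and so is $|Mx-b|$.
\end{proof}

Suppose finally that $\norm{\lam-\lam_h}_{\mathcal A_h}\leqslant\varepsilon\norm{\lam_h}_{\mathcal A_h}$. By \eqref{eq:size} and Lemma \ref{lem:complete},
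\[
\mathcal J(\lam)=\mathcal J(\lam_h)+\norm{\lam-\lam_h}_{\mathcal A_h}^2\leqslant P\varepsilon|b|^2 .
\]
Lemma \ref{lem:sound} then gives $|Mx-b|\leqslant P\varepsilon^{1/2}|b|$. Let $\varepsilon$ be a power of two comparable to $(\eta/(m\Lambda))^C$, where $C$ is a sufficiently large absolute constant. Then $|Mx-b|\leqslant\eta|b|$, and all coordinates have $O(\log(1/\varepsilon))$ bits. The networks, the mesh and the two linear maps are computed in $O(N)$ arithmetic operations. This proves Theorem \ref{thm:hard}.\qed

\begin{thebibliography}{99}\small
\bibitem{Aug} Y. AUGENSTEIN, Maxwell's equations are universal for sparse linear algebra, arXiv:2610.38913, 2026.
\bibitem{ACST} H. AVRON, D. CHEN, G. SHKLARSKI, S. TOLEDO, Combinatorial preconditioners for scalar elliptic finite-element problems, SIAM J. Matrix Anal. Appl., \textbf{31} (2009), 694--720.
\bibitem{BM} S. BADIA, J. MANYER, Geometric multigrid solvers for hybrid high-order methods on polytopal meshes, arXiv:2603.00860, 2026.
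\bibitem{BBF} D. BOFFI, F. BREZZI, M. FORTIN, Mixed Finite Element Methods and Applications, Springer, 2013.
\bibitem{BHV} E. BOMAN, B. HENDRICKSON, S. VAVASIS, Solving elliptic finite element systems in near-linear time with support preconditioners, SIAM J. Numer. Anal., \textbf{46} (2008), 3264--3284.
\bibitem{CNX} L. CHEN, R. H. NOCHETTO, J. XU, Optimal multilevel methods for graded bisection grids, Numer. Math., \textbf{120} (2012), 1--34.
\bibitem{Cheng} S.-W. CHENG, T. K. DEY, H. EDELSBRUNNER, M. A. FACELLO, S.-H. TENG, Sliver exudation, J. ACM, \textbf{47} (2000), 883--904.
\bibitem{CDGT} B. COCKBURN, O. DUBOIS, J. GOPALAKRISHNAN, S. TAN, Multigrid for an HDG method, IMA J. Numer. Anal., \textbf{34} (2014), 1386--1425.
\bibitem{CGL} B. COCKBURN, J. GOPALAKRISHNAN, R. LAZAROV, Unified hybridization of discontinuous Galerkin, mixed, and continuous Galerkin methods for second order elliptic problems, SIAM J. Numer. Anal., \textbf{47} (2009), 1319--1365.
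\bibitem{DRS} J. A. DE LOERA, J. RAMBAU, F. SANTOS, Triangulations: Structures for Algorithms and Applications, Springer, 2010.
\bibitem{DKPZ} M. DING, R. KYNG, M. PROBST GUTENBERG, P. ZHANG, Hardness results for Laplacians of simplicial complexes via sparse-linear equation complete gadgets, arXiv:2202.05011, 2022.
\bibitem{DLL} M. DUPREZ, V. LLERAS, A. LOZINSKI, Finite element method with local damage on the mesh, arXiv:1808.06350, 2018.
\bibitem{Fu} G. FU, Uniform auxiliary space preconditioning for HDG methods for elliptic operators with a parameter dependent low order term, arXiv:2011.11828, 2020.
\bibitem{GT} J. GOPALAKRISHNAN, S. TAN, A convergent multigrid cycle for the hybridized mixed method, Numer. Linear Algebra Appl., \textbf{16} (2009), 689--714.
\bibitem{GWX} L. GRASEDYCK, L. WANG, J. XU, A nearly optimal multigrid method for general unstructured grids, arXiv:1410.2153, 2014.
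\bibitem{Kelner} J. A. KELNER, Solving linear systems in $\widetilde O(mn\log\frac\kappa\epsilon)$ bit operations, arXiv:2609.38101, 2026.
\bibitem{KZ} R. KYNG, P. ZHANG, Hardness results for structured linear systems, Proc. 58th IEEE Symposium on Foundations of Computer Science, 2017, 684--695.
\bibitem{LX} B. LI, X. XIE, BPX preconditioner for nonstandard finite element methods for diffusion problems, SIAM J. Numer. Anal., \textbf{54} (2016), 1147--1168.
\bibitem{LXZ} B. LI, X. XIE, S. ZHANG, Analysis of a two-level algorithm for HDG methods for diffusion problems, arXiv:1502.04371, 2015.
\bibitem{LRK} P. LU, A. RUPP, G. KANSCHAT, HMG -- Homogeneous multigrid for HDG, arXiv:2011.14018, 2020.
\bibitem{MTTW} G. L. MILLER, D. TALMOR, S.-H. TENG, N. WALKINGTON, A Delaunay based numerical method for three dimensions: generation, formulation, and partition, Proc. 27th ACM Symposium on Theory of Computing, 1995, 683--692.
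\bibitem{Quiriny} A. QUIRINY, J. LAMBRECHTS, N. MO\"ES, V. KU\v CERA, J.-F. REMACLE, Taming slivers: a robust TFEM framework for reliable computations on degenerate tetrahedral meshes, arXiv:2606.14301, 2026.
\bibitem{Rosenberg} A. L. ROSENBERG, Three-dimensional VLSI: a case study, J. ACM, \textbf{30} (1983), 397--416.
\bibitem{Shewchuk} J. R. SHEWCHUK, Tetrahedral mesh generation by Delaunay refinement, Proc. 14th ACM Symposium on Computational Geometry, 1998, 86--95.
\bibitem{Stevenson} R. STEVENSON, The completion of locally refined simplicial partitions created by bisection, Math. Comp., \textbf{77} (2008), 227--241.
\bibitem{Waksman} A. WAKSMAN, A permutation network, J. ACM, \textbf{15} (1968), 159--163.
\bibitem{WY} J. WANG, X. YE, A weak Galerkin finite element method for second-order elliptic problems, J. Comput. Appl. Math., \textbf{241} (2013), 103--115.
\bibitem{Xu92} J. XU, Iterative methods by space decomposition and subspace correction, SIAM Rev., \textbf{34} (1992), 581--613.
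\bibitem{Xu96} J. XU, The auxiliary space method and optimal multigrid preconditioning techniques for unstructured grids, Computing, \textbf{56} (1996), 215--235.
\end{thebibliography}
\end{document}
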